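\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{deff}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\ii}{\boldsymbol{i}}
\newcommand{\jj}{\boldsymbol{j}}
\newcommand{\kk}{\boldsymbol{k}}

\begin{document}
\begin{frontmatter}

\title{Convergence of Hypercomplex-Valued Recurrent Correlation Neural Networks under Arbitrary Update Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hypercomplex-valued recurrent correlation neural networks (RCNNs) are associative memories for multidimensional data. Valle and Lobo stated that their trajectories converge whenever the set of neuron states is compact. In this paper, we show that this statement fails for infinite state sets, and we replace it by a theorem that allows every update schedule. For a compact semialgebraic state set and a dense class of activation functions containing the exponential, the network has finitely many proper stationary states, and its weights and potentials converge whichever neurons are updated at each time. On unit spheres, the states themselves converge under every schedule for almost every memory set. We also prove that the identity, high-order, potential-function, and exponential networks on unit spheres converge for every memory set, both synchronously and asynchronously with subpolynomial waiting times. Counterexamples show that the main hypotheses cannot be dropped.
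\end{abstract}

\end{frontmatter}

\section{Introduction}

A hypercomplex-valued neuron holds several real quantities, such as a phase or a direction in space, in a single state. Recurrent networks of such neurons serve as associative memories, and the item they recall is the limit of a trajectory. The existence of that limit is therefore the first thing to establish about them.

Recurrent correlation neural networks (RCNNs) go back to the bipolar model of Chiueh and Goodman \cite{chiueh}. Valle defined versions on unit complex numbers and unit quaternions \cite{valle14,valle18}. Using the $\B$-functions of de Castro and Valle \cite{castro}, Valle and Lobo \cite{source} unified these models. Their main theorem \cite[Theorem 1]{source} asserts that every synchronous or asynchronous trajectory converges if the state set is compact and the hidden-layer activation function is continuous and non-decreasing. Its proof shows that a bounded energy decreases whenever the state changes. This settles the case of finitely many states. For infinite state sets, including the unit spheres, it gives only the convergence of the energy. We shall see that the assertion itself is false in this generality.

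The closest convergence results come from optimization, because a synchronous RCNN repeatedly maximizes the linearization of a convex function. For the squared norm, Felzenszwalb et al.\ \cite{fkp} showed that the cluster points of this iteration form a connected set of fixed points. Akta\c{s} and Kroer \cite{ak} proved convergence for smooth, strongly convex problems with the Kurdyka--\L ojasiewicz property. Their theorem applies to the correlations between state and memories when every neuron is optimized at every step, but these correlations need not determine the state. For block updates, Xu and Yin \cite{xuyin} used the same property under a fixed bound on the time between two updates of a block. The exponential network on spheres is also a form of directional mean shift \cite{zc}.

A second relevant line of work concerns sums of exponentials. Wang \cite{wang} used a transcendence theorem of Ax \cite{ax} to prove that a homoscedastic Gaussian mixture has finitely many critical points. Am\'endola and Rodriguez \cite{ar} and Okuno \cite{okuno} extended this to all Gaussian mixtures, and \cite{ar} also treats some classes of polynomial--exponential and generalized Gaussian mixtures.

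In this paper, we prove a finiteness result of this kind on arbitrary semialgebraic sets and for a dense class of activation functions. We deduce that the weights and potentials of the corresponding networks converge with no assumption on the order or frequency of the updates (Theorem~\ref{thm:main}). To our knowledge, this is the first such result for RCNNs with infinitely many states. It cannot follow from the \L ojasiewicz inequality alone, since it fails for polynomial activation functions. For those, and for the other classical activation functions, we prove convergence when the waiting times at time $t$ are $t^{o(1)}$ (Theorem~\ref{thm:tame}), and we show that no fixed power of $t$ can take the place of $t^{o(1)}$.

Section~\ref{sec:basic} collects the definitions and the published results that we use. Section~\ref{sec:model} describes the networks, and Section~\ref{sec:stability} proves the two theorems. Section~\ref{sec:examples} applies them to Cayley--Dickson algebras and gives three counterexamples. Section~\ref{sec:concluding} concludes.

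\section{Basic Concepts on Hypercomplex Numbers and Semialgebraic Sets}\label{sec:basic}

We identify a hypercomplex number system $\HH$ with $\R^{n+1}$, and write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for Euclidean inner products and norms. As in \cite{castro,source}, $\HH$ carries a symmetric bilinear form $\B(p,q)=\mathrm{Re}\{\tau(p)q\}$, where $\tau$ is a reverse-involution. We use only symmetry and bilinearity, so $\B$ may be indefinite or degenerate. On Cayley--Dickson algebras with the natural conjugation, $\B$ is the Euclidean inner product. Throughout, $\St\subset\HH$ is a compact set with at least two points.

\begin{deff}[$\B$-function \cite{castro}]
Let $\D\subset\HH$. A map $\phi:\D\to\St$ is a \emph{$\B$-function} if, for every $q\in\D$, the point $\phi(q)$ is the unique maximizer of $\B(q,\cdot)$ on $\St$. We call it \emph{tie-free} if $\D=\HH\setminus\{0\}$.
\end{deff}

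Compactness gives, for $q\in\D$ and $s_k\in\St$,
\begin{equation}\label{eq:wellposed}
\B(q,s_k)\to\B(q,\phi(q))\quad\Longrightarrow\quad s_k\to\phi(q).
\end{equation}
In particular, $\phi$ is continuous on $\D$. If $\phi$ is tie-free, then $\B$ is non-degenerate and $\phi(\lambda q)=\phi(q)$ for $\lambda>0$. The main example is $\sigma(q)=q/|q|$ on a Cayley--Dickson algebra.

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities, and a map is semialgebraic if its graph is. A set is \emph{definable in $\R_{\exp}$} if it is described by a first-order formula involving real polynomials and the exponential. We call a function \emph{tame} if it is definable in $\R^{\R}_{\mathrm{an}}$, the real field with restricted analytic functions and real powers \cite{miller}. Tame functions include semialgebraic functions, real powers, and restrictions of analytic functions to compact intervals. They are closed under sums, products, and compositions. We need the following results.

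\begin{itemize}
\item[(F1)] Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Injective semialgebraic maps preserve dimension, and a semialgebraic set has the dimension of its Zariski closure \cite[Chapter 2]{bcr}.

\item[(F2)] The structure $\R_{\exp}$ is o-minimal and has analytic cell decomposition \cite{wilkie,vdm}. Hence an infinite definable set contains a non-constant analytic arc, and the cardinalities in a definable family of finite sets are bounded.

\item[(F3)] Let $a_1,\ldots,a_r$, with $r\ge1$, be real analytic functions on an interval, no non-trivial rational linear combination of which is constant. Then $\R(a_1,\ldots,a_r,e^{a_1},\ldots,e^{a_r})$ has transcendence degree at least $r+1$ over $\R$ \cite[Theorem 3]{ax}.

\item[(F4)] Let $E$ be a continuous tame function on a compact set $X$, and let $E^*\in\R$. There are $\vartheta\in(1/2,1)$ and $C,\epsilon>0$ such that $(E(x)-E^*)^\vartheta\le C|v|$ whenever $0<E(x)-E^*<\epsilon$ and $v$ is a subgradient at $x$, that is,
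\[E(y)\ge E(x)+\langle v,y-x\rangle-o(|y-x|)\quad\text{as }y\to x\text{ in }X.\]
This is the nonsmooth Kurdyka--\L ojasiewicz inequality \cite{bdls}. It takes the form of a power because $\R^{\R}_{\mathrm{an}}$ is polynomially bounded \cite{miller}.
\end{itemize}

\section{Hypercomplex-Valued RCNNs and Their Update Schedules}\label{sec:model}

Fix a $\B$-function $\phi:\D\to\St$, a continuous non-decreasing function $f:\R\to\R$ with primitive $F$, and a memory set $\U=\{\vu^1,\ldots,\vu^P\}\subset\St^N$. Define linear maps $A_i:\HH\to\R^P$ by $A_is=(\B(u_i^\xi,s))_{\xi=1}^P$. The \emph{overlaps}, \emph{weights}, and \emph{potentials} of a state $\vx\in\St^N$ are
\[
m=\sum_{i=1}^NA_ix_i,\qquad w=f(m),\qquad h_i=\sum_{\xi=1}^Pw_\xi u_i^\xi,
\]
where $f$ acts on each coordinate. Thus $\B(h_i,s)=\langle w,A_is\rangle$ for all $s\in\HH$.

A \emph{schedule} is any sequence of sets $I_t\subseteq\{1,\ldots,N\}$, $t=0,1,\ldots$, and the network evolves by
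\begin{equation}\label{eq:update}
x_i(t+1)=\begin{cases}\phi(h_i(t)),& i\in I_t\text{ and }h_i(t)\in\D,\\ x_i(t),&\text{otherwise}.\end{cases}
\end{equation}
The schedule is \emph{synchronous} if every $I_t$ is $\{1,\ldots,N\}$, and \emph{asynchronous} if every $I_t$ is a singleton. Its \emph{waiting time} $\ell(t)$ is the least $L$ for which $I_t\cup\cdots\cup I_{t+L-1}=\{1,\ldots,N\}$. The schedule is \emph{fair} if $\ell(t)$ is always finite, and \emph{subpolynomial} if $\ell(t)=O(t^\varepsilon)$ for every $\varepsilon>0$. A state is \emph{stationary} if no update changes it. A stationary state is \emph{proper} if all its potentials belong to $\D$.

The energy of \cite{chiueh,source} is $E(\vx)=-\sum_\xi F(m_\xi(\vx))$. To express its decrease exactly, consider the continuous non-negative functions
\[
g_i(m,s)=\max_{s'\in\St}\langle f(m),A_i(s'-s)\rangle\quad(s\in\St),\qquad d(b,a)=\int_a^b\big(f(u)-f(a)\big)\,du .
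\]
Let $J_t$ be the set of neurons that change at time $t$. Since $F(b)-F(a)=f(a)(b-a)+d(b,a)$, we have
\begin{equation}\label{eq:energy}
\begin{split}
\epsilon_t&:=E(\vx(t))-E(\vx(t+1))\\
&\phantom{:}=\sum_{i\in J_t}g_i(m(t),x_i(t))+\sum_{\xi=1}^Pd(m_\xi(t+1),m_\xi(t)).
\end{split}
\end{equation}
Each term of the first sum is positive. Hence the energy decreases strictly at every change of state, and $\sum_t\epsilon_t<\infty$. If $\St$ is finite, every trajectory is therefore eventually constant.

For infinite $\St$, we shall first prove that the overlaps converge. The map $\vx\mapsto m$ has a kernel whenever $P<N(n+1)$, so passing to the states takes a separate argument.

\begin{deff}[General position]
The memory set is in \emph{general position} if, for every non-empty $T\subseteq\{1,\ldots,N\}$, the $P$ vectors $(u_i^\xi)_{i\in T}$ are linearly independent or span $\HH^T$ over $\R$.
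\end{deff}

\begin{lem}\label{lem:states}
Suppose that $m(t)$ converges, and let $h_i^*=\lim h_i(t)$. Then $x_i(t)$ converges whenever $h_i^*\in\D$. If $\phi$ is tie-free, then $\vx(t)$ converges in each of the following cases:
\begin{itemize}
\item[(i)] $\U$ is in general position;
\item[(ii)] the schedule is synchronous;
\item[(iii)] the schedule is asynchronous and $\sum_t|m(t+1)-m(t)|<\infty$.
\end{itemize}
For a tie-free $\phi$ and a fair schedule, the limit of any convergent trajectory is stationary.
\end{lem}

\begin{proof}
Let $h_i^*\in\D$. If neuron $i$ changes finitely often, it converges. Otherwise $x_i(t)=\phi(h_i(t'))$, where the time $t'$ of its last change tends to infinity with $t$. So $x_i(t)\to\phi(h_i^*)$.

Now let $\phi$ be tie-free, and suppose that the set $T$ of non-convergent neurons is non-empty. Then $h_i^*=0$ for $i\in T$, and $\sum_{i\in T}A_ix_i(t)$ converges. Writing $V_T$ for the span of the vectors $(u_i^\xi)_{i\in T}$, we obtain that
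\begin{equation}\label{eq:star}
\sum_{i\in T}\B(q_i,x_i(t))\quad\text{converges for every }q\in V_T .
\end{equation}
We derive a contradiction in each case.

(i) Let $w^*=\lim w(t)$. If $w^*=0$, then $\lim m(t)$ minimizes the convex function $\sum_\xi F(m_\xi)$. The non-increasing energy then tends to its maximum, so it is constant and no neuron ever changes. If $w^*\neq0$, the equations $h_i^*=0$, $i\in T$, are a linear dependence among the vectors $(u_i^\xi)_{i\in T}$. Hence $V_T=\HH^T$. As $\B$ is non-degenerate, \eqref{eq:star} shows that the neurons in $T$ converge.

(ii) The vector $h_T(t)=(h_i(t))_{i\in T}$ is non-zero for infinitely many $t$. Choose $t_k\to\infty$ such that $h_T(t_k)/|h_T(t_k)|$ tends to a unit vector $q\in V_T$. If $q_i\ne0$, then $x_i(t_k+1)\to\phi(q_i)$. So the limit in \eqref{eq:star} equals $\sum_{i\in T}\max_{s\in\St}\B(q_i,s)$. Each term in \eqref{eq:star} must then tend to its own maximum along the whole sequence. By \eqref{eq:wellposed}, every neuron with $q_i\ne0$ converges.

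(iii) Let $i\in T$. Each non-zero increment of $A_ix_i(t)$ is an increment of $m(t)$, so $A_ix_i(t)$ converges. After its first change, $x_i(t)$ lies in the compact set $\phi(\{q\in V_{\{i\}}:|q|=1\})$. The map $A_i$ is injective on this set: for $s\in\St$, the equality $A_is=A_i\phi(q)$ gives $\B(q,s)=\B(q,\phi(q))$, hence $s=\phi(q)$. Thus $x_i(t)$ converges.

Finally, let $\vx(t)\to\vx^*$ under a fair schedule. If $h_i^*\neq0$, taking limits in \eqref{eq:update} along the times with $i\in I_t$ gives $x_i^*=\phi(h_i^*)$. If $h_i^*=0$, an update leaves $x_i^*$ unchanged.
\end{proof}

\section{Stability of Hypercomplex-Valued RCNNs}\label{sec:stability}

\subsection{Exponential-Like RCNNs}

\begin{deff}[Exponential-like function]
We call $f$ \emph{exponential-like} if $f(x)=R(x,e^{\alpha x})$, where $\alpha>0$ and $R:\R\times(0,\infty)\to\R$ is continuous, semialgebraic, non-decreasing in its first argument, and strictly increasing in its second.
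\end{deff}

Examples are $\beta e^{\alpha x}$ with $\beta>0$, $\sinh x$, $\tanh x$, and the logistic function. Another is $f_0(x)+\varepsilon e^x$, for any $\varepsilon>0$ and any continuous non-decreasing semialgebraic $f_0$. Taking $f_0$ piecewise linear shows that exponential-like functions approximate every continuous non-decreasing function uniformly on compact intervals.

\begin{thm}\label{thm:main}
Let $\St$ be compact and semialgebraic, let $\phi:\D\to\St$ be any $\B$-function, and let $f$ be exponential-like.
\begin{itemize}
\item[(a)] There are finitely many proper stationary states. For given $N$ and $P$, their number is bounded independently of $\U$.
\item[(b)] For every memory set, every initial state, and every schedule, the overlaps, weights, and potentials converge.
\item[(c)] Every neuron whose limiting potential lies in $\D$ converges. If $\phi$ is tie-free, then $\vx(t)$ converges under every schedule when $\U$ is in general position, and for every $\U$ when the schedule is synchronous. In both cases, the limit is stationary if the schedule is fair.
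\end{itemize}
\end{thm}

\begin{rmk}
In (a) and (b), the set $\St$ need not be smooth or convex, and $\D$ is arbitrary. This matters even for synchronous updates, because \eqref{eq:update} may hold a neuron in a non-optimal state for an arbitrarily long time.
\end{rmk}

\begin{rmk}
The proof rests on Lemma~\ref{lem:finite} below. The method of excluding an analytic arc of solutions by Ax's theorem is due to Wang \cite{wang} and is also used in \cite{ar,okuno}. Here the opposing dimension bound comes from Minty's parametrization of monotone sets \cite{minty}, which requires no derivatives. The lemma contains the finiteness theorem for Gaussian mixtures. Indeed, write the mixture as $\sum_\xi e^{p_\xi(z)}$ with strictly concave quadratics $p_\xi$, and let $K$ be the image of $p=(p_\xi)$. A critical point $z$ is the unique maximizer of $\langle e^{p(z)},p(\cdot)\rangle$, so $p(z)$ lies in the set $\mathcal C(K)$ below and determines $z$.
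\end{rmk}

\begin{lem}\label{lem:finite}
If $K\subset\R^P$ is semialgebraic and $f$ is exponential-like, then
\[
\mathcal C(K)=\{m\in K:\ \langle f(m),k-m\rangle\le0\ \text{ for all }k\in K\}
\]
is finite.
\end{lem}

\begin{proof}
The set $\mathcal C(K)$ is definable in $\R_{\exp}$. If it is infinite, (F2) gives a non-constant analytic arc $m(s)$ in it. Among the coordinates of the arc, choose a maximal family $a_1(s),\ldots,a_r(s)$ that is linearly independent over the rationals modulo constant functions. Then $r\ge1$ and
\[m(s)=Qa(s)+c,\]
where $c\in\R^P$ and $Q$ is a rational $P\times r$ matrix of rank $r$.

For $(a,b)\in\R^r\times(0,\infty)^r$, put
\[
Y_\xi(b)=e^{\alpha c_\xi}\prod_{j=1}^rb_j^{Q_{\xi j}},\qquad W_\xi(a,b)=R\big((Qa+c)_\xi,Y_\xi(b)\big).
\]
These functions are semialgebraic because $Q$ is rational. By (F1), so is the set
\[
Z=\{(a,b):\ Qa+c\in K,\ \ \langle W(a,b),k-Qa-c\rangle\le0\ \text{ for all }k\in K\}.
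\]
With $b_j(s)=e^{\alpha a_j(s)}$ we have $W(a(s),b(s))=f(m(s))$, so $Z$ contains the arc $(a(s),b(s))$. By (F3), applied to $\alpha a_1,\ldots,\alpha a_r$, the Zariski closure of this arc has dimension at least $r+1$. Hence $\dim Z\ge r+1$.

We now show that the semialgebraic map
\[Z\to\R^r,\qquad(a,b)\mapsto a+Q^TW(a,b)\]
is injective, which contradicts (F1). Let $(a,b),(a',b')\in Z$ have the same image, and write $W=W(a,b)$ and $W'=W(a',b')$. The definition of $Z$ gives $\langle W,Q(a'-a)\rangle\le0$ and $\langle W',Q(a-a')\rangle\le0$. Therefore
\[0\le\langle Q^T(W-W'),a-a'\rangle=-|a-a'|^2 .\]
So $a=a'$ and $Q^T(W-W')=0$. With logarithms taken in each coordinate, it follows that
\[
0=\langle W-W',Q(\log b-\log b')\rangle=\sum_{\xi=1}^P(W_\xi-W'_\xi)\big(\log Y_\xi(b)-\log Y_\xi(b')\big).
\]
Since $a=a'$ and $R$ is strictly increasing in its second argument, the $\xi$th term is positive unless $Y_\xi(b)=Y_\xi(b')$. Thus $Q\log b=Q\log b'$, and $b=b'$ because $Q$ has rank $r$.
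\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $K_\U=A_1\St+\cdots+A_N\St$. At a proper stationary state, each $x_i=\phi(h_i)$ maximizes $\langle f(m),A_i\,\cdot\,\rangle$ on $\St$. So $m\in\mathcal C(K_\U)$, and $m$ determines the state. The sets $\mathcal C(K_\U)$ are finite by Lemma~\ref{lem:finite} and form a definable family indexed by the memories. The uniform bound follows from (F2).

(b) Since $f$ is strictly increasing, $d(b,a)>0$ for $a\ne b$. By \eqref{eq:energy} and compactness,
\begin{equation}\label{eq:small}
|m(t+1)-m(t)|\to0 .
\end{equation}
For a state $\vy$, let $T(\vy)=\{i:g_i(m(\vy),y_i)>0\}$ be its set of non-optimal neurons. Among the cluster points of the trajectory, choose $\bar\vx$ for which $T=T(\bar\vx)$ has the largest cardinality. Put $\bar m=m(\bar\vx)$, and take $t_k\to\infty$ with $\vx(t_k)\to\bar\vx$.

Suppose that $m(t)$ does not tend to $\bar m$. By continuity, there are $\rho,\gamma>0$ such that $|m(t)-\bar m|>\rho$ infinitely often and, for $s\in\St$,
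\begin{equation}\label{eq:gap}
g_i(m,s)\ge\gamma\quad\text{if }i\in T,\ \ |m-\bar m|\le\rho,\ \ |s-\bar x_i|\le\rho .
\end{equation}
Fix $r\in(0,\rho)$, and let $t_k'$ be the first time after $t_k$ with $|m(t_k')-\bar m|\ge r$. For large $k$, we have $|m(t_k)-\bar m|<r$, $|\vx(t_k)-\bar\vx|\le\rho$, and $\epsilon_t<\gamma$ for all $t\ge t_k$. Then no neuron in $T$ changes at a time $t\in[t_k,t_k')$. Indeed, at the first such change, \eqref{eq:energy} and \eqref{eq:gap} would give $\epsilon_t\ge\gamma$.

Let $\vy$ be a cluster point of $\vx(t_k')$. We have just shown that $y_i=\bar x_i$ for $i\in T$, and \eqref{eq:small} gives $|m(\vy)-\bar m|=r$. By \eqref{eq:gap}, $T(\vy)\supseteq T$, so the choice of $\bar\vx$ forces $T(\vy)=T$. Every neuron outside $T$ is therefore optimal at $\vy$. Consequently,
\[
m(\vy)\in\mathcal C(K),\qquad\text{where}\quad K=\sum_{i\in T}A_i\bar x_i+\sum_{i\notin T}A_i\St .
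\]
The set $K$ is semialgebraic and does not depend on $r$. So $\mathcal C(K)$ has a point at every distance $r\in(0,\rho)$ from $\bar m$, contradicting Lemma~\ref{lem:finite}. Thus $m(t)\to\bar m$, and the weights and potentials converge by continuity.

(c) This follows from (b) and Lemma~\ref{lem:states}.
\end{proof}

\subsection{RCNNs with a Tame Energy}

Polynomial activation functions are not exponential-like. The next theorem covers them at the cost of a condition on the schedule.

\begin{thm}\label{thm:tame}
Let $\St$ be compact and semialgebraic. Suppose that $f$ is Lipschitz and $F$ is tame on a compact interval containing all possible overlaps. Consider a trajectory with a subpolynomial schedule such that $h_i(t)\in\D\cup\{0\}$ whenever $i\in I_t$. Then
\[\sum_t|w(t+1)-w(t)|<\infty .\]
If, in addition, $\phi$ is tie-free and $f$ is strictly increasing on the interval, then $m(t)$ has a limit $m^*$, and $\vx(t)$ converges to a stationary state in each of the following cases:
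\begin{itemize}
\item[(i)] $\U$ is in general position;
\item[(ii)] the schedule is synchronous;
\item[(iii)] the schedule is asynchronous and, within the interval, $f$ has a continuous positive derivative near each $m_\xi^*$.
\end{itemize}
\end{thm}

\begin{rmk}
The condition on $h_i(t)$ is automatic when $\phi$ is tie-free. The proof follows the \L ojasiewicz method \cite{ama,xuyin,ak}, with a dyadic summation to accommodate unbounded waiting times.
\end{rmk}

\begin{proof}
Let $\Lambda>0$ be a Lipschitz constant of $f$. As $f$ is non-decreasing, $d(b,a)\ge(f(b)-f(a))^2/(2\Lambda)$. So \eqref{eq:energy} gives
\begin{equation}\label{eq:coco}
|w(t+1)-w(t)|^2\le2\Lambda\epsilon_t .
\end{equation}
Let $E^*=\lim E(\vx(t))$ and $e(t)=E(\vx(t))-E^*$. We may assume that $e(t)>0$ for all $t$, since otherwise the trajectory is eventually constant. Below, $C$ denotes constants independent of $t$, $L$, and $k$.

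Let $L\ge\ell(t)$, and let $t_i$ be the last time in $[t,t+L)$ at which neuron $i$ is selected. Then $x_i(t+L)$ maximizes $\langle w(t_i),A_i\,\cdot\,\rangle$ on $\St$; this is trivial when $h_i(t_i)=0$. The gradient of $E$ with respect to $x_i$ is $-A_i^Tw$. Hence the vector $v$ with components
\[v_i=A_i^T\big(w(t_i)-w(t+L)\big)\]
is a subgradient of $E$ on $\St^N$ at $\vx(t+L)$. By \eqref{eq:coco} and the Cauchy--Schwarz inequality, $|v|^2\le CL(e(t)-e(t+L))$. For large $t$, (F4) now yields
\begin{equation}\label{eq:window}
e(t+L)^{2\vartheta}\le CL\big(e(t)-e(t+L)\big).
\end{equation}

Fix $\varepsilon\in(0,1/2)$, and put $e_k=e(2^k)$ and $L=\lceil2^{\varepsilon k}\rceil$. For large $k$, we have $\ell(t)\le L$ on $[2^k,2^{k+1}]$. Summing \eqref{eq:window} over $\lfloor2^k/L\rfloor$ consecutive windows in this interval gives
\[e_{k+1}^{2\vartheta}\le C\,2^{-(1-2\varepsilon)k}e_k .\]
So $\lambda=\liminf_k(-\log_2e_k)/k\in[0,\infty]$ satisfies $2\vartheta\lambda\ge1-2\varepsilon+\lambda$. Letting $\varepsilon\to0$, we get $\lambda\ge1/(2\vartheta-1)>1$. By \eqref{eq:coco},
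\[\sum_{t=2^k}^{2^{k+1}-1}|w(t+1)-w(t)|\le(2\Lambda\,2^ke_k)^{1/2},\]
and the right-hand side is summable because $\lambda>1$.

If $f$ is strictly increasing, the convergence of $w(t)$ implies that of $m(t)$. In case (iii), we also have $|m(t+1)-m(t)|\le C|w(t+1)-w(t)|$ for large $t$. Lemma~\ref{lem:states} completes the proof.
\end{proof}

\section{Examples and Counterexamples}\label{sec:examples}

In this section, $\B$ is the Euclidean inner product.

\subsection{Continuous-Valued RCNNs on Cayley--Dickson Algebras}

Let $\St$ be the unit sphere of a Cayley--Dickson algebra of dimension at least two, and let $\phi=\sigma$. The overlaps lie in $[-N,N]$, and only the values of $f$ on this interval matter. With the normalization of \cite{qrpnn}, the identity, high-order, potential-function, and exponential activation functions are
\[
\frac xN,\qquad\Big(1+\frac xN\Big)^q,\qquad\Big(1+\varepsilon_p-\frac xN\Big)^{-L},\qquad e^{\alpha x/N},
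\]
where $q>1$, $L\ge1$, and $\varepsilon_p,\alpha>0$.

\begin{cor}
\begin{itemize}
\item[(a)] For each of these four networks, every memory set, and every initial state, $\vx(t)$ converges to a stationary state under the synchronous schedule and under every subpolynomial asynchronous schedule. This includes cyclic updates and, almost surely, independent uniform choices of neurons.
\item[(b)] For almost every memory set, the exponential network has finitely many stationary states, and it converges to one of them from every initial state under every fair schedule.
\end{itemize}
\end{cor}

\begin{proof}
(a) All four functions are Lipschitz and strictly increasing on $[-N,N]$ and have tame primitives. So Theorem~\ref{thm:tame} applies. The derivative condition in (iii) fails only for the high-order function when some $m_\xi^*=-N$. In that case $\vx(t)\to-\vu^\xi$ directly, and the limit is stationary by Lemma~\ref{lem:states}. For uniform random choices, $\Pr[\ell(t)>k]\le N(1-1/N)^k$, so $\ell(t)=O(\log t)$ almost surely by the Borel--Cantelli lemma.

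(b) For each $T$, the sum of the squared maximal minors of the real matrix with columns $(u_i^\xi)_{i\in T}$ is analytic on the connected manifold $(\St^N)^P$. It is not identically zero, because $\St^T$ spans $\HH^T$. So almost every $\U$ is in general position, and Theorem~\ref{thm:main}(c) gives convergence.

The overlap vector $m$ of any stationary state lies in the finite set $\mathcal C(K_\U)$. It determines the neurons with $h_i\neq0$. Let $T$ be the set of the remaining neurons. Since $w\ne0$, general position gives $V_T=\HH^T$, so $m$ determines these neurons too.
\end{proof}

\subsection{A Quaternion-Valued RCNN with a Compact State Set}

The first counterexample disproves \cite[Theorem 1]{source} as stated. It also shows that semialgebraicity cannot be omitted from Theorem~\ref{thm:main}. It adapts the spiralling trajectories known for gradient descent \cite{ama}.

\begin{exmp}\label{ex:spiral}
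Take one quaternion-valued neuron, updated at every step, with memories $\ii,\jj,\kk$ and $f(x)=e^{x-1/2}$. The overlap vector of a state is its vector part. Let $G(m)=\sum_\xi e^{m_\xi-1/2}$, so that $w=\nabla G(m)$. Put $\mathbf 1=(1,1,1)$ and $m^0=\mathbf 1/2$. Choose a closed ball $B$ around $m^0$, inside the open unit ball, on which
\begin{equation}\label{eq:ball}
0.9\,I\preceq\nabla^2G(m)\preceq1.1\,I\quad\text{and}\quad\langle\nabla G(m),\mathbf e_\xi-m\rangle<0\quad(\xi=1,2,3).
\end{equation}
Here the $\mathbf e_\xi$ are the standard basis vectors. Such a ball exists because, at $m^0$, the Hessian is $I$ and the inner products equal $-1/2$.

Identify the plane $\mathbf 1^\perp\subset\R^3$ isometrically with $\mathbb C$. For a small $\rho>0$ and integers $t\ge t_0$, with $t_0$ large, define
\[
z_t=\rho\Big(1+\frac1{\log t}\Big)e^{\ii\log t}\in\mathbf 1^\perp,\qquad
\mu_t=m^0+z_t+\Big(\log\frac{3-\rho^2/t}{\sum_\xi e^{(z_t)_\xi}}\Big)\mathbf 1 .
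\]
Then $\mu_t\in B$ and $G(\mu_t)=3-\rho^2/t$. We have $|z_{t+1}-z_t|\sim\rho/t$, and the derivative of $\log\sum_\xi e^{z_\xi}$ along $\mathbf 1^\perp$ vanishes at $0$. Choosing first $\rho$ and then $t_0$, we obtain $|\mu_{t+1}-\mu_t|\le1.01\rho/t$.

Let $\Phi_t(m)=\langle\nabla G(\mu_t),m-\mu_t\rangle$. For $t_0$ large, Taylor's formula and \eqref{eq:ball} give
\[
\Phi_t(\mu_{t+1})\ge\frac{\rho^2}{t(t+1)}-0.55\,\frac{(1.01\rho)^2}{t^2}\ge0.4\,\frac{\rho^2}{t^2},
\]
\[
\Phi_t(\mu_s)\le\rho^2\Big(\frac1t-\frac1s\Big)-0.45\,|z_s-z_t|^2 .
\]
There are three cases with $s\neq t+1$.
\begin{itemize}
\item If $s\le t$, then $\Phi_t(\mu_s)\le0$.
\item If $s=t+k$ with $2\le k\le t/100$, then
\[|z_s-z_t|\ge2\rho\sin\big(\tfrac12\log(1+k/t)\big)\ge0.99\rho k/t .\]
Hence $\Phi_t(\mu_s)\le(k-0.44k^2)\rho^2/t^2\le0.24\rho^2/t^2$.
\item If $s>1.01t$, then $|z_s-z_t|\ge|z_t|-|z_s|\ge c\rho/\log^2t$ with an absolute constant $c>0$. Hence $\Phi_t(\mu_s)\le0$ for $t_0$ large.
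\end{itemize}

Let $p_t$ be the unit quaternion with vector part $\mu_t$ and positive real part. Let $\St$ be the closure of $\{\ii,\jj,\kk\}\cup\{p_t:t\ge t_0\}$, and let $\phi(q)$ be the maximizer of $\B(q,\cdot)$ on $\St$ wherever it is unique. By the three cases, \eqref{eq:ball}, and continuity, $\Phi_t\le0.24\rho^2/t^2$ at the vector part of every point of $\St$ other than $p_{t+1}$. So the network maps $p_t$ to $p_{t+1}$. Since $z_t$ accumulates on a whole circle, neither the state nor the overlaps converge.
\end{exmp}

\subsection{Complex-Valued High-Order RCNNs}

The second counterexample shows that Theorem~\ref{thm:main}(b) fails for polynomial $f$. It also shows that, for any fixed $\varepsilon>0$, the bound $\ell(t)=O(t^\varepsilon)$ is insufficient in Theorem~\ref{thm:tame}. It is in the spirit of Powell's examples for coordinate descent \cite{powell}.

We use the following case of a theorem of Seymour and Zaslavsky \cite{sz}. Given a probability measure with positive continuous density on a torus, and finitely many continuous functions, there is a finite set on which the average of each function equals its integral.

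\begin{exmp}\label{ex:schedule}
Let $\HH=\mathbb C$, $\phi=\sigma$, $N=3$, and $f(x)=(1+x/3)^q$ on $[-3,3]$, with an integer $q\ge2$. We construct a memory set and an asynchronous schedule with $\ell(t)=O(t^{3/(2q)})$ for which the states and overlaps diverge.

\emph{The memories.} Write $x_j=e^{\ii\theta_j}$ and let
\[V(\theta)=(2+\cos\theta_3)(1-\cos\theta_1)^q+(2-\cos\theta_3)(1-\cos\theta_2)^q .\]
Take $F(x)=\frac3{q+1}(1+x/3)^{q+1}$ and $k(\theta)=F(\sum_j\cos\theta_j)$. The Fourier coefficients of $k$ are positive at all frequencies $\nu\in\mathbb Z^3$ with $|\nu|_1\le q+1$, and these include the frequencies of $V$. So there is a real trigonometric polynomial $v$ of mean zero such that $k*v-V$ is constant. For small $\eta>0$, the function $1-\eta v$ is a positive probability density with respect to normalized Haar measure.

Choose a finite set $X$ that averages exactly, for this density, all trigonometric polynomials with frequencies $|\nu|_1\le q+1$. The memories are $(e^{\ii\omega_1},e^{\ii\omega_2},e^{\ii\omega_3})$ for $\omega\in X$, and $P=|X|$. Then $E=P\eta V+\text{constant}$, and
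\[
\frac{h_je^{-\ii\theta_j}}P=\frac1P\sum_{\omega\in X}f\Big(\sum_l\cos(\omega_l-\theta_l)\Big)e^{\ii(\omega_j-\theta_j)} .
\]
The imaginary part of this number is $-\eta\,\partial_jV$. Its real part is $\lambda+O(\eta)$, uniformly in $\theta$, where $\lambda>0$ is the mean of $f(\sum_l\cos\omega_l)\cos\omega_1$. Fix $\eta$ small. An update of neuron $j$ then replaces $\theta_j$ by $\theta_j-\kappa\,\partial_jV(\theta)$, where $\kappa$ depends on $j$ and $\theta$ and lies in $[\eta/(2\lambda),2\eta/\lambda]$.

\emph{The schedule.} Let $\Theta_1=[\pi/4,\pi/3]$ and $\Theta_2=[2\pi/3,3\pi/4]$. The schedule consists of rounds. A round has a small scale $\delta$ and indices $\{a,b\}=\{1,2\}$, and it begins with
\begin{equation}\label{eq:round}
\theta_a\in[3\delta,4\delta],\qquad\theta_b\in[1.8\delta,2\delta],\qquad\theta_3\in\Theta_b .
\end{equation}
Its main steps select neuron $a$ until $\theta_a\le\delta$, and then neuron $3$ until $\theta_3\in\Theta_a$. A sweep through neurons $1,2,3$ is inserted at the start of the round and after every $\lceil\delta^{-3}\rceil$ main steps.

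Consider the region $\theta_a\in[0.9\delta,4\delta]$, $\theta_b\in[1.5\delta,2\delta]$, $\theta_3\in[\pi/6,5\pi/6]$. Differentiating $V$ gives the following bounds there, with $c,C>0$ independent of $\delta$.
\begin{itemize}
\item An update of neuron $1$ or $2$ lowers its angle by an amount between $c\delta^{2q-1}$ and $C\delta^{2q-1}$.
\item An update of neuron $3$ moves $\theta_3$ by at most $C\delta^{2q}$. Once $\theta_a\le\delta$, it moves $\theta_3$ by at least $c\delta^{2q}$ in the direction from $\Theta_b$ to $\Theta_a$.
\end{itemize}
While the state stays in this region, the round has $O(\delta^{-2q})$ main steps and hence $O(\delta^{3-2q})$ sweeps. Together, the sweeps move each angle by $O(\delta^2)$. For small $\delta$, the state therefore never leaves the region. The round ends with $\theta_a\in[0.9\delta,\delta]$, $\theta_b\in[1.5\delta,2\delta]$, and $\theta_3\in\Theta_a$. This is \eqref{eq:round} at scale $\delta/2$ with $a$ and $b$ exchanged, so the rounds continue forever.

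The angle $\theta_3$ visits $\Theta_1$ and $\Theta_2$ alternately, so $x_3(t)$ diverges. Since $|h_3|\ge P\lambda/2$, Lemma~\ref{lem:states} shows that $m(t)$ diverges too. Finally, a round lasts at least a constant times $\delta^{-2q}$ steps, and $\ell(t)=O(\delta^{-3})$ during the next round. Hence $\ell(t)=O(t^{3/(2q)})$.
\end{exmp}

By Theorem~\ref{thm:main}, adding $\varepsilon e^x$ to $f$, for any $\varepsilon>0$, makes the overlaps of this network converge under every schedule.

\subsection{A Quaternion-Valued RCNN with a Tie}

The last counterexample shows that the condition on the limiting potential in Theorem~\ref{thm:main}(c) cannot be omitted.

\begin{exmp}\label{ex:tie}
Consider the compact semialgebraic set of quaternions
\[
\St=\Big\{\frac{1\pm\ii}{\sqrt2}\Big\}\cup\Big\{e^{\ii\theta}+\jj:0\le\theta\le\frac\pi8\Big\}\cup\Big\{e^{\ii\theta}-\jj:-\frac\pi8\le\theta\le0\Big\},
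\]
and let $\phi$ be the maximizer wherever it is unique. Take $N=3$ and $f(x)=e^{x/\sqrt2}$. The six memories are $((1+s_l\ii)/\sqrt2)_{l=1}^3$, where $s\in\{-1,1\}^3$ is non-constant.

For a state with small angles $\theta=(\theta_1,\theta_2,\theta_3)$, the weights are proportional to $\exp(\frac12\sum_ls_l\sin\theta_l)$. So $h_l$ is a complex number with argument
\[\Gamma_l(\theta)=\frac12\theta_l-\frac16\sum_{k\ne l}\theta_k+O(|\theta|^2).\]
If $\Gamma_l\ne0$, an update gives $x_l=e^{\ii\Gamma_l}+\mathrm{sgn}(\Gamma_l)\jj$. On a small cube centered at $0$, the analytic map $\Gamma$ is a contraction in the maximum norm and fixes $0$. Its derivative at $0$ is positive definite, so replacing any set of angles by the corresponding $\Gamma_l$ is a map with invertible derivative at $0$. No coordinate of a finite composition of these maps vanishes identically. Hence, for almost every initial $\theta$ in the cube, no sequence of updates ever produces a zero angle. Fix such an initial state.

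Hold one angle at its value $z\neq0$ and update the other two repeatedly. By contraction, both tend to $-z/4+O(z^2)$. After finitely many steps, both have the sign opposite to that of $z$. Do this while holding neurons $1,2,3,1,\ldots$ in turn. The sign of the held angle alternates, and the cycle has odd length, so every angle changes sign infinitely often. The schedule is fair, and the $\jj$-component of every neuron diverges.
\end{exmp}

\section{Concluding Remarks}\label{sec:concluding}

A decreasing energy and a compact state set do not force a hypercomplex-valued RCNN to converge. A semialgebraic state set and an exponential-like activation function do force its weights and potentials to converge, under every schedule. The reason is that each subnetwork obtained by freezing some neurons has only finitely many overlap vectors at which all remaining neurons are optimal. For the four classical activation functions on unit spheres, we proved the convergence asserted in \cite{source} for synchronous, cyclic, and random updates, and we showed that it can fail for other fair schedules.

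One case on unit spheres remains undecided for the exponential network. If the memories are not in general position and the schedule is arbitrary, we do not know whether a neuron whose potential tends to zero must converge. The bound in Theorem~\ref{thm:main}(a) is also not explicit. An explicit bound would limit the number of spurious memories of a continuous-valued network.

\end{document}
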